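# Predictive Hypothesis Identification at Long Horizons: A Uniform Loss Formula and Its Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter's predictive hypothesis identification (PHI) selects the hypothesis that best predicts $m$ future observations. His main theorems expand the posterior-averaged Hellinger loss for large $m$, separately for a fixed point and a fixed set. For regular i.i.d. models we prove a single expansion that is uniform over all hypotheses supported in a compact parameter set. It holds for a class of bounded $f$-divergences containing all $\alpha$-distances, $0<\alpha\le1$.

Uniformity lets us determine what PHI selects. For $\alpha<1$ and sufficiently rich hypothesis classes, the optimal hypotheses converge to a power of the posterior, in general not to the ML×MAP set. For total variation they collapse onto the invariant MAP estimator (IMAP), when it is unique. Under a tail condition, these selection results need no compactness. Finally, for the same loss, we settle Hutter's conjecture on point estimation within the $f$-divergences, by giving a necessary and sufficient condition for $f$ to lead to IMAP.

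**Contents.** 1 Introduction · 2 Preliminaries · 3 A Uniform Formula for ∞-Batch · 4 The Selected Hypothesis · 5 Distances That Lead to IMAP · 6 Proofs · 7 Discussion

## 1 Introduction

Suppose that data $D$ must be summarized by a hypothesis, which is then used to predict $m$ further observations. Hutter [Hut08] proposed to choose the hypothesis whose prediction has the smallest expected distance from the truth. For the Hellinger distance and $m\to\infty$ he obtained two expansions.

The first (his Theorem 8 and Corollary 9) concerns a point. It leads to IMAP, the maximizer of the posterior density divided by the root of the Fisher determinant. The second (his Theorem 10) concerns a fixed set with null boundary. For Jeffreys' prior, maximizing it gives a level set of the likelihood, called ML×MAP (his Theorem 11).

**Three questions.**

- What happens between points and fixed sets? Hutter observes that shrinking the set does not commute with $m\to\infty$. Neither expansion covers lower-dimensional submodels or sets that vary with $m$.
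- Does the best set at horizon $m$ approach the maximizer of the limiting formula?
- Which distances lead to IMAP? Hutter conjectures that distances other than Hellinger do, and singles out the $\alpha$-distances.

Theorems 4, 6 and 7 answer these questions for regular i.i.d. models and the loss used in his theorems.

**The main idea.** A sample of size $m$ resolves the parameter to precision $m^{-1/2}$. We cut an arbitrary hypothesis into cells of this size and remove thin walls between blocks of cells. The blocks then explain almost disjoint sets of samples, so their contributions add. Each block is evaluated with a small error relative to its own scale, and this makes the result uniform.

**Related work.** IMAP is the estimator of Wallace and Freeman [WF87], derived from invariance by Jermyn [Jer05]. Brand [Bra18] obtains it as a limit of Bayes estimators whose gain is a compactly supported function of a rescaled smooth loss. Our gains are divergences between $m$-fold products, and their tails decide the outcome.

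The divergence between a product and one fixed smooth mixture was found by Clarke and Barron [CB90] for relative entropy. Van Biesbroeck [VB23] treats $f$ behaving like a power $t^\beta$, $0<\beta<1$, at zero, under strong log-concavity and sub-Gaussian conditions. In our terms these results concern the single hypothesis equal to the posterior.

For power divergences, the best predictor among all densities has a closed form [Sib69, CG99], which suggests the exponent in Theorem 6(b). That formula does not cover other distances or restricted hypothesis classes. Borrowed techniques are credited where they are used.

**Contents.** Section 2 fixes the setting. Sections 3–5 state the results and illustrate them on the Bernoulli model. Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Preliminaries

**Setup.** Observations are i.i.d. with density $p_\theta$, where $\theta$ lies in an open set $\Omega\subseteq\mathbb R^d$. We write $p_\theta^m$ for the product density, $P_\theta^m$ for its law, and
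$$h(\theta,\eta)=\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_2,\qquad \varepsilon=(2\pi/m)^{d/2}.$$
The Fisher matrix is $I(\theta)=4\int\partial\sqrt{p_\theta}\,(\partial\sqrt{p_\theta})^\top$, and $v(d\theta)=\sqrt{\det I(\theta)}\,d\theta$ is the Fisher volume. The data $D$ are fixed and enter only through the posterior $\Pi$. Put
$$r(\theta)=\frac{d\Pi}{dv}(\theta)=\frac{p(\theta|D)}{\sqrt{\det I(\theta)}}.$$
IMAP is the maximizer of $r$. The following explicit conditions take the place of the blanket regularity assumptions of [Hut08]. They are in force throughout.

**Assumption 1 (Regular model).**

- (a) The map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L^2$, and $I(\theta)$ is positive definite.
- (b) If $h(\theta_j,\theta)\to0$, then $\theta_j\to\theta$.
- (c) $\mathrm{KL}(p_\theta\|p_\eta)/h^2(\theta,\eta)\to2$ when $\theta\ne\eta$ tend to a common point of $\Omega$.
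- (d) The function $r$ is continuous.

Parts (a)–(c) hold in every minimal exponential family with open natural parameter space. The next condition is used only where it is mentioned.

**Assumption 2 (Tails).**

- (a) For every $\delta>0$ there is a compact $K\subset\Omega$ with $\Pi\{\theta\notin K:h(\theta,\eta)\le t\}\le\delta t^d$ for all $\eta\in\Omega$ and $t>0$.
- (b) For every compact $K\subset\Omega$ there are a compact $K'\subset\Omega$, a constant $c>0$ and events $E_m$ such that, for large $m$,
$$\sup_{\theta\in K}P_\theta^m(E_m^c)+\sup_{\eta\notin K'}P_\eta^m(E_m)\le e^{-cm}.$$

**Hypotheses and loss.** A *hypothesis* is a probability measure $W$ on $\Omega$. It predicts with $Q_W=\int p_\eta^m\,W(d\eta)$. A point $\theta$ corresponds to $\delta_\theta$, and a set $\Theta$ to the prior conditioned on $\Theta$.

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Let $D_f(q,p)=\int f(q/p)\,p$, with the usual conventions where a density vanishes. Hutter's loss $\widetilde{\mathrm{Loss}}{}^m_f$ is
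$$L_m(W)=\int D_f(Q_W,p_\theta^m)\,\Pi(d\theta).\tag{1}$$

**Distance functions.** We call $f$ *bounded* if $\bar f:=f(0+)+f'(\infty)$, the largest value of $D_f$, is finite. In that case let $\sigma$ be the measure $f''$, and put
$$\varphi(t):=f(0+)+f'(\infty)t-f(t)=\int\min(t,s)\,\sigma(ds).$$
This gives the classical representation by testing errors (see [LV06]):
$$L_m(W)=\bar f-G_m(W),\qquad G_m(W):=\int\sigma(ds)\int\Pi(d\theta)\int\min(Q_W,s\,p_\theta^m).\tag{2}$$
We call $G_m$ the *gain*, and use the same formula for measures of mass less than one.

**Definition 3 (Tame distance).** A bounded $f$ is *tame* if, for some $\gamma\in(0,1)$ and $C<\infty$,
$$\varphi(\omega t)\le Ct^\gamma\varphi(\omega)\quad(0<\omega,t\le1),\qquad \varphi(t)\le Ct^{1-\gamma}\quad(t\ge1).$$
It has *index* $\alpha\in(0,1]$ if $\varphi(\omega t)/\varphi(\omega)\to t^\alpha$ as $\omega\to0$, for every $t>0$.

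The $\alpha$-distance $f(t)=|t^\alpha-1|^{1/\alpha}$, $0<\alpha\le1$, is tame of index $\alpha$. Indeed, $\varphi(t)/t^\alpha$ has a positive limit at zero, and $\varphi(t)=t\varphi(1/t)$. Hellinger is the case $\alpha=\frac12$, with $\varphi(t)=2\sqrt t$. Total variation, normalized as $\int|q-p|$, is the case $\alpha=1$. The Jensen–Shannon divergence is also tame of index 1.

With $Z$ standard normal in $\mathbb R^d$, define
$$\psi(u,s)=\mathbf E\min(ue^{|Z|^2/2},s),\qquad \Psi(u)=\mathbf E\,\varphi(ue^{|Z|^2/2})=\int\psi(u,s)\,\sigma(ds).\tag{3}$$
For tame $f$, the function $\Psi$ is finite, concave and nondecreasing, with $\Psi(0)=0$ and $\Psi\ge\varphi$. For Hellinger, $\Psi(u)=2^{1+d/2}\sqrt u$. For total variation, $\Psi(u)\sim2u(\ln\frac1u)^{d/2}/\Gamma(1+\frac d2)$ as $u\to0$.

**Bernoulli Example.** Take $\Omega=(0,1)$, a uniform prior, and data with $n_1$ ones and $n_0$ zeros. Then $r(\theta)\propto\theta^{n_1+1/2}(1-\theta)^{n_0+1/2}$, and Assumption 1 holds. Hellinger balls of radius $t$ have Fisher volume at most $Ct$, and $r$ vanishes at both ends, which gives Assumption 2(a). Hoeffding's inequality gives 2(b). ◇

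## 3 A Uniform Formula for ∞-Batch

The gain turns out to depend on a hypothesis only through its *local mass* $g_W$. Define
$$g_W(\theta)=\int e^{-2mh^2(\theta,\eta)}\,W(d\eta),\qquad F_m(W)=\int\Psi(g_W(\theta))\,\Pi(d\theta).\tag{4}$$
Both are invariant under reparametrization. Neither involves an integral over the $m$ future observations.

**Theorem 4 (Loss for large $m$, uniformly in the hypothesis).** *Let Assumption 1 hold, let $f$ be tame, and let $K\subset\Omega$ be compact. Then*
$$G_m(W)=F_m(W)+o(\Psi(\varepsilon))$$
*uniformly over all measures $W$ on $K$ of mass at most one. If $r>0$ on $K$, then*
$$L_m(W)=\bar f-(1+o(1))\int\Psi\Big(\int e^{-2mh^2(\theta,\eta)}\,W(d\eta)\Big)\,p(\theta|D)\,d\theta$$
*uniformly over all hypotheses $W$ on $K$.*

The hypothesis may be discrete or singular, and may vary arbitrarily with $m$.

**Nested models.** As a first application we evaluate submodels of any dimension.

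**Corollary 5 (Submodels).** *In the setting of Theorem 4, let $r>0$ on $K$ and let $f$ have index $\alpha$. Let $\Sigma$ be an affine subspace of dimension $k\in\{1,\dots,d\}$, and let $v_k$ be the Fisher volume of the submodel $\Sigma\cap\Omega$. If a hypothesis $W$ on $\Sigma\cap K$ has a bounded density $w=dW/dv_k$, then*
$$G_m(W)=\Psi\big((2\pi/m)^{k/2}\big)\Big(\frac{2\pi}{\alpha m}\Big)^{(d-k)/2}\Big(\int r\,w^\alpha\,dv_k+o(1)\Big).$$

For the Hellinger distance this reads
$$L_m(W)=2-2\Big(\frac{8\pi}m\Big)^{d/2-k/4}\Big(\int r\sqrt w\,dv_k+o(1)\Big).\tag{5}$$
The case $k=d$ is the formula of Hutter's Theorem 10, now without a condition on the boundary. By Theorem 7 below, (5) also holds for a point, with $k=0$ and counting measure. That case is the leading term of his Theorem 8.

**Bernoulli Example.** Consider the interval with center $\theta_0$ and half-width $z/\sqrt{mI(\theta_0)}$. By Theorem 4, its Hellinger gain is asymptotic to
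$$\sqrt{8/m}\;r(\theta_0)\int_{\mathbb R}\Big(\frac1{2z}\int_{-z}^ze^{-(y-u)^2/2}du\Big)^{1/2}dy.$$
As $z\to0$ this becomes the point formula. As $z\to\infty$ it grows like the root of the interval length, as the set formula does. ◇

## 4 The Selected Hypothesis

Let $f$ have index $\alpha$. For a measure $W$, let $w$ be the $v$-density of its absolutely continuous part, and put
$$\Phi(W)=\int w^\alpha\,d\Pi.$$
The measures on $\Omega$ of mass at most one form a compact metrizable space under vague convergence. We write $\overline{\mathcal H}$ for the closure of a class $\mathcal H$ in this space. A sequence $W_m\in\mathcal H$ is *near-optimal* if $L_m(W_m)\le\inf_{\mathcal H}L_m+o(\Psi(\varepsilon))$. Exact minimizers, when they exist, are near-optimal.

**Theorem 6 (PHI over a hypothesis class).** *Let Assumption 1 hold and let $f$ be tame of index $\alpha$. Let $K\subset\Omega$ be compact, or let $K=\Omega$ and Assumption 2 hold. Let $\mathcal H$ be a nonempty class of hypotheses on $K$.*

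*(a) If $\alpha<1$, then*
$$\inf_{\mathcal H}L_m=\bar f-\Psi(\varepsilon)\Big(\max_{\overline{\mathcal H}}\Phi+o(1)\Big).$$
*Every limit point of a near-optimal sequence maximizes $\Phi$ over $\overline{\mathcal H}$.*

*(b) Suppose that $\alpha<1$, that $\Pi(K)>0$, and that $\overline{\mathcal H}$ contains the probability measure*
$$W^*(d\theta)\propto1_K(\theta)\,r(\theta)^{1/(1-\alpha)}\,v(d\theta).$$
*Then the maximum equals $\big(\int_Kr^{1/(1-\alpha)}dv\big)^{1-\alpha}$, and every near-optimal sequence converges weakly to $W^*$.*

*(c) Suppose that $\alpha=1$, that $r$ has a unique maximizer $\theta^*$ on $K$, and that $\mathcal H$ contains absolutely continuous hypotheses converging weakly to $\delta_{\theta^*}$. Then*
$$\inf_{\mathcal H}L_m=\bar f-\Psi(\varepsilon)\big(r(\theta^*)+o(1)\big),$$
*and every near-optimal sequence converges weakly to $\delta_{\theta^*}$.*

A one-element class in (a) gives the expansion for a fixed hypothesis. Under Assumption 2, its support need not be compact.

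**ML×MAP is not the limit of PHI.** Let the prior have a positive density, and let $K$ be $\Omega$ or the closure of its interior. By conditioning the prior on small balls of suitable prior masses, one can approximate any finitely supported hypothesis. Hence finite unions of balls are dense among all hypotheses on $K$. So (b) applies to the class of all sets, even if null boundaries are required.

The maximizer $W^*$ is unique. Every fixed set therefore loses a constant factor in gain, unless conditioning on it happens to produce $W^*$.

For the Hellinger distance and Jeffreys' prior $p_J$, the limit is $W^*\propto p(D|\theta)^2p_J(\theta)$ on $K$: it counts the data twice. Hutter's level set is the best fixed set after the limit $m\to\infty$ has been taken. Sets that vary with $m$ do better, because they can imitate $W^*$.

**Total variation.** Here the optimal sets collapse onto IMAP. Their gain is nevertheless of order $(\ln m/m)^{d/2}$, while the IMAP point itself gains only order $m^{-d/2}$.

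**Bernoulli Example.** Let $\mathcal H$ consist of all subsets of $(0,1)$ of positive measure. Under the Hellinger distance, the uniform distributions on near-optimal sets converge to $\mathrm{Beta}(2n_1+\frac32,\,2n_0+\frac32)$. No fixed set is near-optimal. Under total variation they converge to the point $(n_1+\frac12)/(n_0+n_1+1)$. ◇

## 5 Distances That Lead to IMAP

We now restrict to points and allow every $f$. Let $A(t)=D_f(N(0,1),N(t,1))$. For bounded $f$ put
$$a(t)=\bar f-A(t),\qquad U(R)=\int_{y\in\mathbb R^d,\ |y|\le R}a(|y|)\,dy.$$
The function $\theta\mapsto L_m(\delta_\theta)$ is lower semicontinuous, so it has minimizers on compact sets. We say that PHI *reduces to IMAP* if, on every compact $K$ on which $r$ has a unique maximizer, every sequence of minimizers converges to that maximizer.

**Theorem 7 (Criterion for IMAP).** *For given $f$ and $d$, the following are equivalent.*

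1. *The distance $f$ is bounded, and $U(2R)/U(R)\to1$ as $R\to\infty$.*
2. *PHI reduces to IMAP for every $d$-dimensional model and posterior satisfying Assumption 1.*
3. *PHI reduces to IMAP in the Gaussian location model $N(\theta,\mathrm{Id}_d)$ for every continuous, compactly supported posterior density.*

*If they hold, then under Assumption 1*
$$L_m(\delta_\theta)=\bar f-m^{-d/2}\,U(\sqrt m)\,\big(r(\theta)+o(1)\big)\tag{6}$$
*uniformly on compact sets. If Assumption 2(a) also holds, then (6) is uniform on $\Omega$.*

**The conjecture holds for all $\alpha$-distances.** A tame $f$ satisfies $\varphi(t)\le C(t^\gamma+t^{1-\gamma})$. Hence $a(t)\le Ce^{-\gamma(1-\gamma)t^2/2}$ and $U(\infty)<\infty$, so condition 1 holds in every dimension. For Hellinger, $a(t)=2e^{-t^2/8}$ and $U(\infty)=2(8\pi)^{d/2}$.

**Boundedness is not enough.** All unbounded divergences fail, including both relative entropies and $\chi^2$. To obtain bounded failures, fix $\beta>0$ and add the measure $1_{\{s>e\}}s^{-1}(\ln s)^{-1-\beta}ds$ to the Hellinger $\sigma$. The resulting $f$ is bounded and strictly convex, and (17) below gives $a(t)\asymp t^{-2\beta}$ for large $t$.

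Thus $U$ is bounded for $d<2\beta$. For $d=2\beta$ it diverges, with $U(2R)-U(R)$ bounded. For $d>2\beta$ it has order $R^{d-2\beta}$. This distance therefore leads to IMAP exactly in the dimensions $d\le2\beta$.

**The error term.** Hutter's Theorem 8 displays a relative error $O(m^{-1/2})$. That rate needs more than a continuous prior. In the Gaussian model with posterior density proportional to $1+|\theta|^{1/2}$ near zero, the relative error at zero has order $m^{-1/4}$. We claim no rates.

**Bernoulli Example.** For total variation and $d=1$ we have $U(\infty)=8\sqrt{2/\pi}$. Uniformly on $(0,1)$,
$$L_m(\delta_\theta)=2-8\sqrt{\frac{2\theta(1-\theta)}{\pi m}}\;p(\theta|D)+o(m^{-1/2}).\qquad◇$$

## 6 Proofs

Positive constants $c,C$ may change from line to line. They never depend on $m$ or on the hypothesis in a uniform statement.

**The functions $\psi$ and $\Psi$.** For $0<u\le1$ and $\lambda>0$ put
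$$\kappa_u(\lambda)=\min(u,\lambda)\big(1+|\ln\lambda|+\ln\tfrac1u\big)^{d/2},\qquad\kappa=\kappa_1.$$
We have $\psi(u,s)=u\,\psi(1,s/u)$, and $\psi(u,s)=s$ for $s\le u$. Moreover,
$$\psi(1,\lambda)=(2\pi)^{-d/2}\int\min(1,\lambda e^{-|z|^2/2})\,dz\sim\frac{(\ln\lambda)^{d/2}}{\Gamma(1+d/2)}\qquad(\lambda\to\infty).\tag{7}$$
Consequently,
$$\psi(u,\lambda)\le C\kappa_u(\lambda),\qquad\text{and for }\lambda\ge1:\quad\psi(1,\lambda)\asymp\kappa(\lambda),\quad\psi(u,\lambda)\le C\sqrt u\,\kappa(\lambda).\tag{8}$$

**Lemma 8 (Scaling of $\Psi$).** *Let $f$ be tame. For $0<u,\omega\le1$,*
$$\int\omega\,\kappa_u(s/\omega)\,\sigma(ds)\le Cu^{\gamma/4}\Psi(\omega),\qquad\Psi(u\omega)\le Cu^{\gamma/4}\Psi(\omega).\tag{9}$$
*If $f$ has index $\alpha$, then $\Psi(\omega t)/\Psi(\omega)\to t^\alpha$ as $\omega\to0$, locally uniformly in $t\ge0$.*

*Proof.* Since $\min(u,\lambda)\le u^{\gamma/2}\min(1,\lambda)^{1-\gamma/2}$, we have
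$$\kappa_u(\lambda)\le Cu^{\gamma/4}\kappa(\lambda)\max(1,\lambda^{-\gamma/2}).$$
By (8), the range $s\ge\omega$ contributes at most $Cu^{\gamma/4}\Psi(\omega)$ to the integral. On the shell $2^{-i-1}\omega\le s<2^{-i}\omega$, the integrand is at most $Cu^{\gamma/4}2^{i\gamma/2}(1+i)^{d/2}s$. The integral of $s$ over this shell is at most $\varphi(2^{-i}\omega)\le C2^{-i\gamma}\varphi(\omega)$. Summing over $i\ge0$ proves the first bound. The second follows from the first by (3) and (8).

Let $\alpha<1$ and choose $\beta\in(\max(\alpha,1-\gamma),1)$. Potter's bound [BGT87, Thm. 1.5.6] gives $\varphi(\omega t)\le Ct^\beta\varphi(\omega)$ for $\omega\le\omega t\le1$. In particular $\varphi(\omega)\ge c\omega^\beta$, so by tameness the bound extends to all $t\ge1$. Dominated convergence yields $\Psi(\omega)/\varphi(\omega)\to\mathbf Ee^{\alpha|Z|^2/2}=(1-\alpha)^{-d/2}$, which gives the claimed limit.

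Let $\alpha=1$. Fatou's lemma gives $\Psi(\omega)/\varphi(\omega)\to\infty$. For fixed $T\ge1$, the range $s\le T\omega$ in (3) contributes at most $\varphi(T\omega)\le T\varphi(\omega)=o(\Psi(\omega))$ to both $\Psi(\omega)$ and $\Psi(\omega t)$. On $s>T\omega$, the ratio $\psi(\omega t,s)/\psi(\omega,s)$ is uniformly close to $t$ when $T$ is large, by (7).

In both cases monotonicity makes the convergence locally uniform. ∎

**Likelihood ratios.** We use the locally uniform form of local asymptotic normality [BKRW93, Prop. 2.1.2]. Under Assumption 1(a), if $\theta_m\to\theta_0\in\Omega$, there are statistics $\Delta_m\Rightarrow N(0,I(\theta_0))$ under $P^m_{\theta_m}$ such that, for every bounded sequence $u_m$,
$$\ln\big(p^m_{\theta_m+u_m/\sqrt m}\big/p^m_{\theta_m}\big)=u_m^\top\Delta_m-\tfrac12u_m^\top I(\theta_0)u_m+o_P(1).$$
This holds along any sequence of sample sizes tending to infinity. Assumption 1(a) also gives $4h^2(\theta,\eta)\sim(\theta-\eta)^\top I(\theta_0)(\theta-\eta)$ as $\theta,\eta\to\theta_0$.

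**Lemma 9 (Near and moderately far alternatives).** *Let $\theta_m\to\theta_0$ and $I(\theta_0)=\mathrm{Id}$. The following hold under $P^m_{\theta_m}$.*

*(a) Suppose that the images of hypotheses $\nu_m$ under $\eta\mapsto\sqrt m(\eta-\theta_m)$ are supported in a fixed ball and converge weakly to $\nu$. Then*
$$Q_{\nu_m}/p^m_{\theta_m}\Rightarrow\int e^{u^\top Z-|u|^2/2}\,\nu(du),$$
*and $Q_{\nu_m}$ is contiguous with respect to $P^m_{\theta_m}$.*

*(b) If $\eta_m\to\theta_0$ and $N_m:=m|\eta_m-\theta_m|^2/2\to\infty$, then $N_m^{-1}\ln(p^m_{\eta_m}/p^m_{\theta_m})\to-1$ in probability.*

*Proof.* (a) Let $\Lambda_m(u)=p^m_{\theta_m+u/\sqrt m}/p^m_{\theta_m}$. Along any convergent sequence $u_m$, these nonnegative variables have mean at most one, and their limit law has mean one. They are therefore uniformly integrable. Hence, for all $B$ and $T$,
$$\sup_{|u|\le B}\mathbf E\Big[\big|\Lambda_m(u)-e^{u^\top\Delta_m-|u|^2/2}\big|\,1_{\{|\Delta_m|\le T\}}\Big]\to0.$$
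Integrate over $u$, and use tightness of $\Delta_m$ and the continuous mapping theorem. The limit has mean one, so Le Cam's first lemma gives contiguity.

(b) Split the sample into groups of $\lceil|\eta_m-\theta_m|^{-2}\rceil$ observations. There are $(2+o(1))N_m$ full groups. The log-likelihood ratio $Y_m$ of one group converges in law to $N(-\frac12,1)$, and $\mathbf EY_m\to-\frac12$ by Assumption 1(c).

Since $\mathbf Ee^{Y_m}\le1$, the positive parts of $Y_m$ are uniformly integrable. Convergence of the means then gives the same for the negative parts. The weak law for uniformly integrable arrays applies to the full groups. The leftover group has bounded expected absolute log-likelihood ratio, because its relative entropy is bounded. ∎

**Clusters.** Fix a compact $K\subset\Omega$. By Assumption 1 and compactness, for $\eta\in K$, $\theta\in\Omega$ and $t>0$,
$$c\min(1,|\theta-\eta|)\le h(\theta,\eta)\le C|\theta-\eta|,\qquad\Pi\{\theta:|\theta-\eta|\le t\}\le Ct^d.\tag{10}$$
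Put $e_\eta(\theta)=\exp(-cm\min(1,|\theta-\eta|^2))$, where $c>0$ may be decreased as needed. By (10), $\Pi\{e_\eta>t\}\le C\varepsilon(\ln\frac1t)^{d/2}$ for $t<1$. Integrating over the levels gives the first of the bounds
$$\int\min(1,Te_\eta)\,d\Pi\le C\varepsilon(1+\ln T)^{d/2},\qquad\int_{|\theta-\eta|\ge R/\sqrt m}e_\eta\,d\Pi\le C\varepsilon e^{-cR^2},\tag{11}$$
where $T\ge1$ and $0\le R\le\sqrt m$. The second follows by writing $e_\eta=\sqrt{e_\eta}\sqrt{e_\eta}$ and bounding one factor pointwise.

A *$B$-cluster at $\eta\in K$* is a hypothesis on $K$ supported within distance $B/\sqrt m$ of $\eta$. For $B$-clusters $\nu,\nu'$ at $\eta,\eta'$ and any $\theta\in\Omega$,
$$\int\sqrt{Q_\nu Q_{\nu'}}\le Ce_\eta(\eta'),\qquad\int\sqrt{Q_\nu\,p^m_\theta}\le Ce_\eta(\theta),\qquad g_\nu\le Ce_\eta,\tag{12}$$
with $C$ depending on $B$. The last bound follows from the triangle inequality.

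The first two follow from the convex-hull argument of Le Cam and Birgé (see [LeC86, Ch. 16]). Under $Q_\nu$, the conditional density of an observation given its predecessors is a mixture over the cluster. Hellinger balls are convex, so this density is within $CB/\sqrt m$ of $p_\eta$. The two conditional densities therefore have affinity at most $1-\frac12(h(\eta,\eta')-2CB/\sqrt m)_+^2$. Integrate out the observations from last to first, and use $(x-y)_+^2\ge x^2/2-y^2$ and (10). The same argument applies to $p_\theta^m$.

Define
$$J(\nu,\lambda)=\int\Pi(d\theta)\int\min(Q_\nu,\lambda p_\theta^m),\qquad J^\circ(\nu,\lambda)=\int\psi(g_\nu,\lambda)\,d\Pi,$$
$$\kappa^*(\lambda)=(2\pi)^{-d/2}\int\psi(e^{-|y|^2/2},\lambda)\,dy=(2\pi)^{-d}\iint\min(e^{-|y|^2/2},\lambda e^{-|z|^2/2})\,dy\,dz.$$
By (7), (8) and dominated convergence, $\kappa^*(\lambda)\sim\psi(1,\lambda)$ as $\lambda\to\infty$. Also $\kappa^*(\lambda)=\lambda\kappa^*(1/\lambda)$. Hence $\kappa^*/\kappa\to1/\Gamma(1+d/2)$ as $|\ln\lambda|\to\infty$, and $\kappa^*\asymp\kappa$ on $(0,\infty)$.

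**Lemma 10 (One cluster).** *Fix $B$, $\lambda_0>0$ and a positive sequence $\delta_m\to0$. The following hold uniformly over $\eta\in K$ and $B$-clusters $\nu$ at $\eta$.*

*(a) If an event $E$ has $Q_\nu(E)\le u\le1$, then $\int\Pi(d\theta)\int_E\min(Q_\nu,\lambda p^m_\theta)\le C\varepsilon\kappa_u(\lambda)$ for all $\lambda>0$. Both $J$ and $J^\circ$ are at most $C\varepsilon\kappa(\lambda)$.*

*(b) $J(\nu,\lambda)-J^\circ(\nu,\lambda)=o(\varepsilon\kappa(\lambda))$ uniformly for $\lambda_0\le\lambda\le e^{\delta_mm}$.*

*(c) $J(\delta_\eta,\lambda)=\varepsilon\kappa^*(\lambda)(r(\eta)+o(1))$ uniformly for $|\ln\lambda|\le\delta_mm$.*

*Proof.* (a) By (12), the inner integral is at most $\min(u,\lambda,C\sqrt\lambda\,e_\eta)$. Apply (11). Taking $u=1$ bounds $J$. For $J^\circ$, use (8) when $\lambda\ge1$, and $\psi(g,\lambda)\le\min(\lambda,C\sqrt{g\lambda})$ when $\lambda<1$. Then apply (11) and (12).

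(b), (c) It suffices to consider subsequences along which $\eta_m\to\theta_0$, $\lambda_m\to\lambda\in[0,\infty]$, and the rescaled clusters converge to some $\nu$. A linear change of coordinates makes $I(\theta_0)=\mathrm{Id}$.

By (12), parameters outside a fixed small neighborhood of $\theta_0$ contribute at most $C\sqrt{\lambda_m}\,e^{-cm}$ to $J$ and $J^\circ$. This is $o(\varepsilon\kappa(\lambda_m))$, because $|\ln\lambda_m|=o(m)$. Inside the neighborhood the density of $\Pi$ is bounded. Put $g(y)=\int e^{-|y-u|^2/2}\nu(du)$.

*Case $0<\lambda<\infty$.* Substitute $\theta=\eta_m+y/\sqrt m$. By Lemma 9(a) and the local form of $h$, the integrands of $J$ and $J^\circ$ converge respectively to
$$\mathbf E\min\big(g(y+Z)e^{|Z|^2/2},\lambda\big)\qquad\text{and}\qquad\mathbf E\min\big(g(y)e^{|Z|^2/2},\lambda\big).$$
Both sequences are dominated by $Ce^{-c|y|^2}$. By Fubini's theorem and translation invariance, the two limits have the same integral over $y$. Thus $m^{d/2}J$ and $m^{d/2}J^\circ$ both tend to $r(\theta_0)\int\psi(g(y),\lambda)\,dy$. This proves (b) and (c) in this case.

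*Case $\ell:=|\ln\lambda_m|\to\infty$.* In $J$ substitute $\theta=\eta_m+y\sqrt{2\ell/m}$. After division by $\min(1,\lambda_m)$, the integrand is at most $\min(1,Ce^{\ell/2-c\ell|y|^2})$. This has an integrable majorant independent of $\ell\ge1$.

If $\lambda_m\to\infty$, the integrand is $\mathbf E_Q\min(1,e^\ell p^m_\theta/Q)$, where $Q=Q_{\nu_m}$. For $y\ne0$, both parts of Lemma 9 together give $\ell^{-1}\ln(p^m_\theta/Q)\to-|y|^2$ under $P^m_{\eta_m}$. By contiguity the same holds under $Q$.

If $\lambda_m\to0$, only (c) is at issue. The normalized integrand is $\mathbf E_\theta\min(1,e^\ell p^m_{\eta_m}/p^m_\theta)$, and Lemma 9(b) applies directly.

In both situations the limit is 1 for $0<|y|<1$ and 0 for $|y|>1$. Therefore
$$J=\varepsilon\min(1,\lambda_m)\frac{\ell^{d/2}}{\Gamma(1+d/2)}\big(r(\theta_0)+o(1)\big),$$
which proves (c).

For $J^\circ$ with $\lambda_m\to\infty$, substitute $\theta=\eta_m+y/\sqrt m$. By (7) and (8), the ratio $\psi(g_{\nu_m},\lambda_m)/\psi(1,\lambda_m)$ tends to $g(y)$ and is dominated by $Ce^{-c|y|^2}$. Since $\int g=(2\pi)^{d/2}$, we get $J^\circ=\varepsilon\psi(1,\lambda_m)(r(\theta_0)+o(1))$. This proves (b). ∎

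**Proof of Theorem 4.** Partition $\mathbb R^d$ into half-open cubes of side $m^{-1/2}$, indexed by $j\in\mathbb Z^d$. A *cell* is a cube of $W$-mass $\omega_j>0$. There are at most $C/\varepsilon$ cells. The normalized restriction $\nu_j$ of $W$ to a cell is a $\sqrt d$-cluster at a point $\eta_j\in K$ of that cell. Put
$$Q_j=Q_{\nu_j},\qquad S=\varepsilon\sum_j\Psi(\omega_j).$$
We show that $G_m(W)-F_m(W)=o(S+\varepsilon)$ uniformly in $W$.

*Step 1: one cell.* Write $G[q]$ for the gain (2) with a nonnegative function $q$ in place of $Q_W$. This functional is monotone, subadditive, and additive over disjoint supports. The same is true of $g\mapsto\int\Psi(g)\,d\Pi$. Lemma 10(a) and (9) give
$$G[\omega_jQ_j1_E]\le Cu^{\gamma/4}\varepsilon\Psi(\omega_j)\qquad\text{if }Q_j(E)\le u\le1.\tag{13}$$
By (9), (11) and (12), for $0\le R\le\sqrt m$,
$$\int_{|\theta-\eta_j|\ge R/(2\sqrt m)}\Psi(\omega_jg_{\nu_j})\,d\Pi\le Ce^{-cR^2}\varepsilon\Psi(\omega_j).\tag{14}$$

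*Step 2: walls.* We use the shifting device of [HM85]. Fix an integer $R\ge2$ and let $m\ge R^2$. Given $i\in\{0,\dots,R-1\}$, call $j$ a *wall cell* if one of its coordinates is congruent modulo $R^2$ to one of $iR,\dots,iR+R-1$. Each cell is a wall cell for at most $d$ values of $i$. So we can choose $i$ such that the walls contribute at most $dS/R$ to $S$.

The other cells form blocks $\mathcal B$ of diameter at most $R^2\sqrt{d/m}$, at mutual distances at least $R/\sqrt m$. Let $W_{\mathcal B}$ be the restriction of $W$ to a block. We claim that, with $C$ independent of $R$,
$$\Big|G_m(W)-\sum_{\mathcal B}G_m(W_{\mathcal B})\Big|+\Big|F_m(W)-\sum_{\mathcal B}F_m(W_{\mathcal B})\Big|\le\frac{CS}R.\tag{15}$$
The upper bounds on $G_m(W)$ and $F_m(W)$ follow from subadditivity. For the wall cells, use (13) with $u=1$ and (14) with radius zero.

For the lower bound on $G_m$, assign each sample $\boldsymbol x$ to the non-wall cell with the largest $Q_j(\boldsymbol x)$, breaking ties in a fixed order. Let $E_{\mathcal B}$ be the set of samples assigned to cells of $\mathcal B$. These sets are disjoint. Since $K$ is bounded, (12) gives, for $j\in\mathcal B$,
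$$Q_j(E_{\mathcal B}^c)\le\sum_{j':\,|j'-j|\ge R}\int\sqrt{Q_jQ_{j'}}\le\sum_{j':\,|j'-j|\ge R}Ce^{-c|j'-j|^2}\le Ce^{-cR^2}.$$
Together with (13), this yields
$$G_m(W)\ge\sum_{\mathcal B}G[Q_{W_{\mathcal B}}1_{E_{\mathcal B}}]\ge\sum_{\mathcal B}\Big(G_m(W_{\mathcal B})-\sum_{j\in\mathcal B}G[\omega_jQ_j1_{E_{\mathcal B}^c}]\Big)\ge\sum_{\mathcal B}G_m(W_{\mathcal B})-Ce^{-cR^2}S.$$
For $F_m$, replace the sets $E_{\mathcal B}$ by the disjoint open $R/(2\sqrt m)$-neighborhoods of the blocks, and use (14). This proves (15).

*Step 3: one block.* Write $W_{\mathcal B}=\omega\nu$, where $\nu$ is an $R^2\sqrt d$-cluster and $\omega\le1$. Then
$$G_m(W_{\mathcal B})-F_m(W_{\mathcal B})=\int\omega\,(J-J^\circ)(\nu,s/\omega)\,\sigma(ds).$$
Fix $\lambda_0<1$ and split the integral according to $\lambda=s/\omega$. Constants may now depend on $R$.

- For $\lambda<\lambda_0$ we have $\kappa(\lambda)\le\kappa_{\lambda_0}(\lambda)$. By Lemma 10(a) and (9), this part is at most $C\lambda_0^{\gamma/4}\varepsilon\Psi(\omega)$ in absolute value.
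- The part $\lambda_0\le\lambda\le e^{\sqrt m}$ is $o(\varepsilon\Psi(\omega))$, by Lemma 10(b) and (9).
- For $\lambda>e^{\sqrt m}$ we have $\omega\kappa(\lambda)\le Ce^{-\gamma\sqrt m/4}\min(s,s^{\gamma/2})$. The minimum is $\sigma$-integrable, because $\varphi(1)<\infty$ and $\sigma[t,\infty)\le\varphi(t)/t\le Ct^{-\gamma}$ for $t\ge1$. By Lemma 10(a), this part is $O(\varepsilon e^{-\gamma\sqrt m/4})$.

Sum over the at most $C/\varepsilon$ blocks, using $\Psi(\omega)\le\sum_{j\in\mathcal B}\Psi(\omega_j)$. With (15) we obtain
$$|G_m(W)-F_m(W)|\le\big(C/R+C_R\lambda_0^{\gamma/4}+o(1)\big)S+o(\varepsilon).$$
Letting $m\to\infty$, then $\lambda_0\to0$, then $R\to\infty$ gives the bound $o(S+\varepsilon)$.

*Step 4: the size of $S$.* Concavity gives $\Psi(\omega)\le\Psi(\varepsilon)(1+\omega/\varepsilon)$, and $\varepsilon\Psi(1)\le\Psi(\varepsilon)$ for $\varepsilon\le1$. Hence $S+\varepsilon\le C\Psi(\varepsilon)$, which proves the first assertion.

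If $W$ has mass one, subadditivity gives $S\ge\varepsilon\Psi(1)$. On cell $j$ we have $g_W\ge c\omega_j$. If $r>0$ on $K$, each cell has posterior mass at least $c\varepsilon$ for large $m$. Hence $F_m(W)\ge c(S+\varepsilon)$, which proves the second assertion. ∎

**Proof of Corollary 5.** Choose affine coordinates $\theta=(\theta',\theta'')$ with $\Sigma=\{\theta''=0\}$, and substitute $\theta''=y/\sqrt m$. Let $I_\parallel$ be the upper $k\times k$ block of $I(\theta',0)$ and $I_\perp$ its Schur complement. At every Lebesgue point $\theta'$ of $w$, Gaussian integration along $\Sigma$ gives
$$(2\pi/m)^{-k/2}g_W(\theta',y/\sqrt m)\to w(\theta')\,e^{-y^\top I_\perp y/2}.$$
By (10), the left side is at most $Ce^{-c|y|^2}$ on a compact neighborhood of $K$. By (9), the complement of that neighborhood contributes exponentially little to $F_m$.

By (9) and concavity, $\Psi(\omega t)\le C\max(t^{\gamma/4},t)\Psi(\omega)$. We may therefore apply Lemma 8 and dominated convergence to $F_m(W)$. The result follows from Theorem 4 and the identities
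$$\int e^{-\alpha y^\top I_\perp y/2}dy=\frac{(2\pi/\alpha)^{(d-k)/2}}{\sqrt{\det I_\perp}},\qquad\det I=\det I_\parallel\det I_\perp.\qquad∎$$

**Lemma 11 (Remote mass gains little).** *Let $f$ be tame and let Assumption 2 hold. For every $\delta'>0$ there is a compact $K'$ such that $G_m(W)\le\delta'\Psi(\varepsilon)$ for all large $m$ and all $W$ on $\Omega\setminus K'$ of mass at most one.*

*Proof.* Take $\delta\in(0,1)$ and the corresponding sets $K,K'$ of Assumption 2. For $\theta\in K$,
$$\int\min(Q_W,sp^m_\theta)\le\min\big(1,s,(1+s)e^{-cm}\big).$$
The $\sigma$-integral of the right side is at most $\varphi(2e^{-cm})+2e^{-cm}\varphi(e^{cm}/2)$. By tameness this is exponentially small, hence $o(\Psi(\varepsilon))$.

Let $\Pi'$ be the restriction of $\Pi$ to $\Omega\setminus K$, and put $u=\delta\varepsilon$. For an integer $j\ge2$, Hölder's inequality gives
$$\int\Pi'(d\theta)\int\min(Q_W,sp_\theta^m)\le s^{1/j}\Big[\int\Big(\int(p^m_\theta)^{1/j}\,\Pi'(d\theta)\Big)^jd\boldsymbol x\Big]^{1/j}.$$
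Expand the $j$-th power and set $\theta_{j+1}=\theta_1$. By Hölder's inequality again,
$$\int\prod_{i\le j}(p^m_{\theta_i})^{1/j}\le\prod_{i\le j}\Big(\int\sqrt{p^m_{\theta_i}p^m_{\theta_{i+1}}}\Big)^{1/j}\le\prod_{i<j}e^{-mh^2(\theta_i,\theta_{i+1})/(2j)}.$$
Integrate out $\theta_j,\dots,\theta_2$ in turn. By Assumption 2(a), each integration gives a factor at most $Cuj^{d/2}$, where $C\ge1$ depends only on $d$. The resulting bound is $Cuj^{d/2}(s/u)^{1/j}$.

For $s\ge u$ choose $j=2+\lfloor\ln(s/u)\rfloor$. By (8), the bound is then at most $C\psi(u,s)$. For $s<u$ use the trivial bound $s=\psi(u,s)$. So $\Pi'$ contributes at most $C\Psi(\delta\varepsilon)\le C\delta^{\gamma/4}\Psi(\varepsilon)$ to the gain, with $C$ independent of $\delta$. Now choose $\delta$ small. ∎

**Proof of Theorem 6.** We follow the pattern of Γ-convergence. For measures on $K$ of mass at most one, with $W_m\to W$ vaguely, we prove
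$$\liminf_m\frac{G_m(W)}{\Psi(\varepsilon)}\ge\Phi(W),\qquad\limsup_m\frac{G_m(W_m)}{\Psi(\varepsilon)}\le\begin{cases}\Phi(W),&\alpha<1,\\ \int r\,dW,&\alpha=1.\end{cases}\tag{16}$$

*Compact $K$.* By Theorem 4 we may replace $G_m$ by $F_m$. By Lebesgue differentiation, $\liminf g_W/\varepsilon\ge w$ almost everywhere. Lemma 8 and Fatou's lemma give the lower bound.

For the upper bound put $w_m=g_{W_m}/\varepsilon$. For bounded continuous $b$, the substitution $\theta=\eta+y/\sqrt m$ and (10) give
$$\varepsilon^{-1}\int b(\theta)e^{-2mh^2(\theta,\eta)}\,\Pi(d\theta)\to b(\eta)r(\eta)$$
uniformly in $\eta\in K$. Hence $\int bw_m\,d\Pi\to\int br\,dW$.

If $\alpha=1$, then $\Psi(\varepsilon t)/\Psi(\varepsilon)\le t+o(1)$ uniformly in $t$, by Lemma 8 for $t\le1$ and concavity for $t\ge1$. Taking $b=1$ proves (16).

If $\alpha<1$, concavity gives $\Psi(\varepsilon t)\le(t/T)\Psi(\varepsilon T)$ for $t\ge T$. Since $T^{\alpha-1}\to0$ as $T\to\infty$, Lemma 8 implies $\Psi(\varepsilon t)/\Psi(\varepsilon)\le t^\alpha+o(1)(1+t)$ uniformly in $t$. Let $b$ be continuous with values in $[1/N,N]$. The tangent inequality $t^\alpha\le\alpha b^{\alpha-1}t+(1-\alpha)b^\alpha$ bounds the upper limit in (16) by
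$$\alpha\int b^{\alpha-1}r\,dW+(1-\alpha)\int b^\alpha\,d\Pi.$$
Approximation in $L^1(\Pi+rW)$ extends this bound to measurable $b$ with the same range.

Take $b=N$ on a $v$-null set carrying the singular part of $W$. Elsewhere let $b$ be $w$ clipped to $[1/N,N]$. As $N\to\infty$, the singular part contributes $O(N^{\alpha-1})$. The rest tends to $\Phi(W)$ by dominated convergence, since $b^{\alpha-1}w$ and $b^\alpha$ are at most $1+w$. This proves (16) for compact $K$.

*The case $K=\Omega$.* The lower bound follows by restricting $W$ to increasing compact sets. For the upper bound, Lemma 11 and subadditivity let us restrict $W_m$ to $K'$ at a cost of $\delta'\Psi(\varepsilon)$. Every weak limit point of these restrictions is at most $W$, so the compact case applies. Letting $t\to0$ in Assumption 2(a) also shows that $r$ vanishes at infinity, so $r$ is bounded.

*Minimizers.* For fixed $m$, the gain is vaguely lower semicontinuous. Indeed, $G_m(W)$ is the supremum of $G_m(\chi W)$ over continuous, compactly supported $\chi:\Omega\to[0,1]$. Each map $W\mapsto Q_{\chi W}$ is continuous into $L^1$, and $G[\cdot]$ is $L^1$-continuous by dominated convergence in (2). Hence $\sup_{\mathcal H}G_m=\sup_{\overline{\mathcal H}}G_m$, and (16) gives
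$$\liminf_m\ \sup_{\mathcal H}G_m/\Psi(\varepsilon)\ge\sup_{\overline{\mathcal H}}\Phi.$$
Every subsequence of a near-optimal sequence has a vaguely convergent subsequence. Applying the upper bound in (16) to it proves (a).

By Hölder's inequality, $\Phi(W)=\int_Krw^\alpha dv\le(\int_Kr^{1/(1-\alpha)}dv)^{1-\alpha}$, with equality exactly for $W=W^*$. This proves (b).

For $\alpha=1$ and absolutely continuous $W$ we have $\Phi(W)=\int r\,dW$. So in (c) the lower limit is at least $r(\theta^*)$. On the other hand $\int r\,dW\le r(\theta^*)$ for every $W$, with equality only for $\delta_{\theta^*}$. This proves (c). ∎

**Proof of Theorem 7.** The function $A$ is nondecreasing by data processing. It tends to $\bar f\in(0,\infty]$, as one sees by thresholding at $t/2$. In the Gaussian location model, $D_f(p^m_\theta,p^m_\eta)=A(\sqrt m|\theta-\eta|)$.

For bounded $f$ put $\tau(T)=\int_{|\ln s|>T}\min(1,s)\,\sigma(ds)$. Then
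$$\tfrac12\tau(t^2/2)\le a(t)\le\tau(t^2/8)+\bar fe^{-t^2/16}.\tag{17}$$
To see this, let $q,p$ be unit normal densities at distance $t$. Each is at least $e^{-t^2/2}$ times the other on a set to which the other gives probability $\frac12$. Hence $\int\min(q,sp)\ge\frac12\min(1,s)$ when $|\ln s|\ge t^2/2$. The upper bound follows from $\int\min(q,sp)\le\min(1,s,\sqrt s\,e^{-t^2/8})$.

*Condition 1 implies (6) and condition 2.* Put $c_m=m^{-d/2}U(\sqrt m)$. Since $a$ is nonincreasing,
$$R^da(R)\le C\big(U(R)-U(R/2)\big)=o(U(R)).$$
By (17), $\tau(\delta m)=o(c_m)$ for each fixed $\delta\in(0,\frac12]$. So there is a sequence $\delta_m\to0$ with $\tau(\delta_mm)=o(c_m)$.

In every model, the range $|\ln s|>\delta_mm$ contributes at most $\tau(\delta_mm)$ to the gain. Lemma 10(c) therefore gives, uniformly on compact sets,
$$G_m(\delta_\theta)=c_m'\big(r(\theta)+o(1)\big)+o(c_m),\qquad c_m':=\varepsilon\int_{|\ln s|\le\delta_mm}\kappa^*\,d\sigma.$$
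The number $c'_m$ does not depend on the model. Apply the formula at $\theta=0$ to the Gaussian model on the open unit ball, with uniform posterior. If $V_d$ is the volume of this ball, then $G_m(\delta_0)=c_m/V_d$ and $r=1/V_d$. Hence $c_m'\sim c_m$. This proves (6), and uniform convergence gives condition 2.

Now let Assumption 2(a) hold, and take the set $K$ belonging to some $\delta>0$. Outside $K$ we have $r\le C\delta$, where $C$ depends only on $d$. Let $\eta$ lie outside a fixed compact neighborhood of $K$. By (10), $h(\cdot,\eta)$ is bounded below on $K$, uniformly in $\eta$. For $|\ln s|\le\delta_mm$, integration over levels as in (11) gives
$$J(\delta_\eta,s)\le\min(1,s)\int\min\big(1,e^{(|\ln s|-mh^2(\theta,\eta))/2}\big)\,\Pi(d\theta)\le(C\delta+o(1))\,\varepsilon\kappa(s).$$
Thus $G_m(\delta_\eta)\le(C\delta+o(1))c_m$. Since $\delta$ is arbitrary, (6) is uniform on $\Omega$.

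*Condition 2 implies condition 3,* which is a special case.

*Condition 3 implies condition 1.* If $A$ were infinite somewhere, the loss of every point would be infinite for large $m$. Every point would then be a minimizer, contradicting condition 3. So $A$ is finite.

Let $\mu$ be its Stieltjes measure on $[0,\infty)$, so that $A(t)=\mu[0,t)$ for almost all $t$. Write $\mathbb B(\theta,\rho)$ for the closed ball. In the Gaussian model,
$$L_m(\delta_\theta)=\int\big(1-\Pi(\mathbb B(\theta,t/\sqrt m))\big)\,\mu(dt).\tag{18}$$
This is finite when $\Pi$ has compact support.

Fix $z$ with $|z|=3$, and $\delta\in(0,1)$. Take a posterior density proportional to a plateau plus a slightly higher spike:
$$\min(1,2-2|\theta|)_++(1+\delta)\big(1-|\theta-z|/\rho_0\big)_+.$$
Here $\rho_0\le0.1$ is small and depends only on $d$. This density is the posterior of a continuous prior, obtained by dividing by the likelihood. Its unique maximizer on $K=\mathbb B(0,4)$ is $z$.

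For $|\theta-z|\le\frac12$, let $H(\rho)$ be the unnormalized mass of $\mathbb B(0,\rho)$ minus that of $\mathbb B(\theta,\rho)$.

- For $\rho\le\frac12$ we have $H(\rho)\ge-\delta V_d\rho^d$.
- For $\frac12<\rho\le3.1$ we have $H(\rho)\ge c_0>0$, with $c_0$ independent of $\delta$. Indeed, for $\rho\le1$ the second ball misses the plateau. For $\rho>1$ the first ball contains the plateau, while the second misses the cap $\{y:y^\top\theta<-0.6|\theta|\}$. The mass of the spike is at most $2V_d\rho_0^d$, which we make small enough.
- For $\rho>3.1$ we have $H(\rho)\ge0$, since the first ball contains all the mass.

By condition 3, for large $m$ some $\theta$ with $|\theta-z|\le\frac12$ has loss at most that of the origin. By (18), $\int H(t/\sqrt m)\,\mu(dt)\le0$. With $T=\sqrt m/2$ and $M(T)=\int_{[0,T]}t^d\mu(dt)$, this gives
$$T^d\mu(T,6T]\le C\delta M(T).$$
For large $R$ choose $m$ with $R/2\le T\le R$. Then $M(2R)-M(R)\le C\delta M(R)$, with $C$ independent of $\delta$.

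We finish with the usual truncated-moment argument (cf. [Fel71, VIII.9]). If $C\delta<\frac12$ and $R$ is large, then
$$\mu(R,\infty)\le\sum_{i\ge0}\frac{M(2^{i+1}R)-M(2^iR)}{(2^iR)^d}\le\frac{C\delta M(R)}{R^d}\sum_{i\ge0}\frac{(1+C\delta)^i}{2^{id}}\le\frac{4C\delta M(R)}{R^d}.$$
So $\mu$ is finite, and hence $f$ is bounded. Since $\delta$ is arbitrary,
$$U(R)=V_d\big(M(R)+R^d\mu(R,\infty)\big)=(1+o(1))V_dM(R).$$
We have $U>0$ because $\sigma\ne0$, and we have shown $M(2R)=(1+o(1))M(R)$. This is condition 1. ∎

## 7 Discussion

**Summary.** For regular i.i.d. models and tame distances, the long-horizon loss of every hypothesis on a compact set is governed by its local mass. The leading terms of Hutter's point and set formulas are the two extreme cases. Because the expansion is uniform, the loss can be minimized before the limit is taken. Rich classes then yield a power of the posterior for index below one, and IMAP for index one. Among points, IMAP arises in all regular models exactly when $f$ is bounded and $U$ varies slowly.

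**Outlook.** We have treated $\widetilde{\mathrm{Loss}}$, for which Hutter's large-$m$ theorems are stated. His other loss, which compares with the Bayesian predictive distribution, is not covered here. Neither are dependent observations, singular Fisher matrices, or rates of convergence. We also do not know whether Theorem 4 extends from tame distances to all bounded $f$ with $U(\infty)<\infty$.

**Conclusion.** The predictive justification of IMAP holds for a large and now exactly known class of $f$-divergences. The justification of ML×MAP depends on fixing the set before the horizon grows.
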